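# Tight inner-convex approximation of Taylor terms: a polynomial-time construction at third order and conditional lower bounds from fourth order on

Claude

*Autonomous unpublished manuscript*

## Abstract

Taylor-based sequential convex programming replaces each high-order Taylor term with a convex overestimator. This paper studies how tight that overestimator can be when it must be computable in polynomial time. Tightness is measured by the *loss*, the maximum of the overestimator on the Euclidean unit ball divided by the largest absolute value of the term there. For a term of fixed order $d$ in $n$ variables, the rule of Virgili-Llop and Romano has worst-case loss $\Theta(n^{d-3/2})$. A semidefinite-representable overestimator with loss at most $(1+\epsilon)n^{(d-3)/2}$ is constructed. At third order this is within $1+\epsilon$ of optimal, although the best cubic regularization constant is NP-hard to compute. For every $d\ge4$, constant loss is impossible under the nonuniform Exponential Time Hypothesis. On Gaussian terms the construction has loss at most $n^{(d-3)/4}\log n$ with high probability, and this exponent is optimal under the tensor PCA conjecture.

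## 1. Introduction

A sequential convex programming (SCP) procedure keeps its iterates admissible and its cost non-increasing when every non-convex function is replaced with a tangent convex overestimator [1]. Overestimation has a price, since the convex subproblem discards admissible points. Tight overestimators are therefore desirable.

Virgili-Llop and Romano [2] build these inner-convex approximations by convexifying a Taylor series term by term. For the quadratic term they keep the positive semidefinite part of the Hessian. For higher terms they note that tensor eigenvalues are too costly, and use sums of absolute values of the coefficients instead. They do not quantify what this shortcut gives away.

There is reason to expect that much must be given away. The smallest constant $M$ for which $M\|x\|^3$ overestimates a cubic form is the spectral norm of its tensor. This norm is NP-hard to compute [3]. Under the Exponential Time Hypothesis (ETH), it cannot be approximated within any constant in polynomial time [4].

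These facts do not settle the question. An SCP procedure needs to evaluate and minimize its overestimator, but never to maximize it. An overestimator might thus be tight without revealing the spectral norm.

### 1.1. Contributions

Two contributions are made. The first is a polynomial-time overestimator whose loss at order $d$ is governed by a relaxation of the spectral norm at order $d-1$. For cubic terms this is an ordinary matrix norm, and the loss is at most $1+\epsilon$ in every dimension. The table compares the losses. Entries in its last column hold with high probability.

| Rule | Worst case | Gaussian terms |
|---|---|---|
| Separable rule of [2] (Proposition 1) | $\Theta(n^{d-3/2})$ | $\Theta(n^{d-3/2})$ |
| Regularization with a computed norm bound [5, 6, 7] | $O((n/\log n)^{(d-2)/2})$ | $n^{(d-2)/4+o(1)}$ |
| Theorem 1 | $\le(1+\epsilon)n^{(d-3)/2}$ | $\le n^{(d-3)/4}\log n$ |

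The second is a pair of lower bounds for $d\ge4$. Under nonuniform ETH, no polynomial-time rule has loss $O(\exp(\log^\gamma n))$ for any $\gamma<1/2$ (Theorem 2). Under the tensor PCA conjecture, the Gaussian exponent $(d-3)/4$ cannot be lowered (Theorem 3). Both bounds apply to overestimators of any shape, even those valid only in a trust region.

All results concern the tightness of a single convexification. No claim is made about iteration counts.

### 1.2. Organization of the paper

Section 2 defines the problem and the complexity assumptions. Section 3 examines existing approaches, and Section 4 presents the new construction. The lower bounds are proved in Sections 5 and 6. Section 7 applies the results to keep-out zones.

## 2. Convex overestimation of a Taylor term

An inner-convex approximation of $f$ at $x_e$ is a convex overestimator with the same value and gradient as $f$ at $x_e$. For a polynomial $f$, with $\delta x=x-x_e$ and $T_d=D^df(x_e)/d!$, the approximations in [2] have the form

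$$
f_{\rm cvx}(x)=f(x_e)+\delta x^T\nabla f(x_e)+\tfrac12\delta x^TH^+\delta x+\sum_{d\ge3}m_{T_d}(\delta x). \tag{1}
$$

Here $H^+$ is the positive semidefinite part of the Hessian, and $m_{T_d}$ overestimates the term of order $d$.

From now on $d\ge3$ is fixed, $n\ge2$, and constants may depend on $d$. Unmarked vector norms are Euclidean, and $\mathbb B$ is the unit ball. For a tensor $S\in(\mathbb R^n)^{\otimes k}$, the spectral norm $\|S\|$ is the maximum of $S[x_1,\dots,x_k]$ over unit vectors. Contracting the first index with $x$ gives the tensor $S[x]$ of order $k-1$. Each of the $n^{k-1}$ fibers of $S$ has length at most $\|S\|$, so the Frobenius norm satisfies

$$
\|S\|\le\|S\|_F\le n^{(k-1)/2}\|S\|. \tag{2}
$$

For a symmetric tensor $T$ of order $d$, write $p_T(x)=T[x,\dots,x]$. Banach's theorem [8] states that $\|T\|=\max_{\mathbb B}|p_T|$.

**Definition.** A *rule* of order $d$ assigns to every symmetric $T$, in every dimension, a convex function $m_T$ on $\mathbb B$ with $m_T\ge p_T$. Its *loss* on $T\ne0$ and its *worst-case loss* in dimension $n$ are

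$$
\kappa(T)=\frac{\sup_{\mathbb B}m_T}{\|T\|},\qquad K(n)=\sup_{T\neq0}\kappa(T).
$$

The rule is *polynomial-time* if, for rational $T$, $x$ and $\eta>0$, the value $m_T(x)$ can be computed within $\eta$ in time polynomial in their encoding length. It is *homogeneous* if each $m_T$ is nonnegative and positively homogeneous of degree $d$.

A homogeneous rule extends to $\mathbb R^n$ and has zero value and gradient at the origin. It therefore makes Eq. (1) an inner-convex approximation. Every rule has $K(n)\ge1$, and for odd $d$ it has $\kappa(T)\ge1$ on every $T$. Efficient evaluation is a mild requirement, since evaluating $m_T$ is the convex subproblem in which linear equality constraints fix $x$.

A *Gaussian term* is $T=\operatorname{Sym}G$, the average over index permutations of a tensor $G$ with independent $\mathcal N(0,1)$ entries. With high probability, meaning with probability tending to one as $n\to\infty$,

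$$
c\sqrt n\le\|T\|\le C\sqrt n. \tag{3}
$$

The lower bound holds because the entries $T_{1\dots1j}$, $j\ge2$, are independent $\mathcal N(0,1/d)$ variables in one fiber. For the upper bound, $\|T\|\le\|G\|$, and $\|G\|$ is at most twice the maximum of $G$ over $d$-tuples from a $1/(2d)$-net of the sphere. A union bound over these $e^{O(n)}$ tuples gives the claim.

### 2.1. Complexity assumptions

ETH states that 3-SAT with $\ell$ variables and $O(\ell)$ clauses cannot be decided in time $2^{o(\ell)}$. *Nonuniform ETH* states the same for circuits of size $2^{o(\ell)}$.

For an $r\times r$ matrix $A$, define

$$
\sigma(A)=\|A\|_{2\to4}^2=\max_{\|u\|,\|w\|\le1}\ \sum_{l=1}^r w_l(Au)_l^2. \tag{4}
$$

Barak et al. [4, Theorems 2.5 and 9.4] reduce such 3-SAT instances to approximating $\|A\|_{2\to4}$ within a factor $g\ge2$. The reduction has $\log r\le\sqrt\ell\,\operatorname{polylog}(\ell)\log g$ and takes time polynomial in $r$ and $\ell$. By scaling and rounding, $A$ may be taken to be integral. Choosing $\log g=\ell^\beta$ with $\gamma<\beta<1/2$ gives the following.

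**Fact 1** ([4]). *Let $0<\gamma<1/2$. Approximating $\sigma(A)$ within a factor $\exp(O(\log^\gamma r))$ in polynomial time contradicts ETH. Doing so with polynomial-size circuits contradicts nonuniform ETH.*

The second assumption concerns tensor principal component analysis (PCA) [9]. Let $W\in(\mathbb R^r)^{\otimes k}$ have independent $\mathcal N(0,1)$ entries. The task is to distinguish $Y=W$ from $Y=\tau v^{\otimes k}+W$, where $v$ is an arbitrary unknown unit vector.

**Tensor PCA conjecture.** *For fixed $k\ge3$ and $\delta>0$, no randomized polynomial-time test has both error probabilities tending to zero when $\tau=r^{k/4-\delta}$.*

Sum-of-squares and low-degree lower bounds support this conjecture [6, 10]. Whenever it is used, inputs are real numbers, and arithmetic operations and Gaussian samples have unit cost.

## 3. Existing approaches to obtain convex overestimators

The rule of [2] is

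$$
m_T(x)=\sum_{i=1}^n\Big(\max\{T_{i\dots i}x_i^d,0\}+c_i|x_i|^d\Big), \tag{5}
$$

where $c_i$ sums $|T_{j_1\dots j_d}|$ over the tuples that contain $i$ and differ from $(i,\dots,i)$.

**Proposition 1.** *The rule in Eq. (5) has $K(n)=\Theta(n^{d-3/2})$. Its loss on a Gaussian term has this order with high probability.*

**Proof.** We have $c_1\le\sup_{\mathbb B}m_T\le\max_i(c_i+|T_{i\dots i}|)$. Symmetry, the Cauchy–Schwarz inequality and Eq. (2) give

$$
c_i+|T_{i\dots i}|\le d\,n^{(d-1)/2}\|T[e_i]\|_F\le d\,n^{d-3/2}\|T\|.
$$

For a Gaussian term, $c_1$ is at least a sum of $\binom{n-1}{d-1}$ independent copies of $|\mathcal N(0,1/d!)|$. Hence $c_1=\Omega(n^{d-1})$ with high probability, and Eq. (3) completes the proof. ∎

A second approach is regularization, $m_T(x)=M\|x\|^d$, as in [11]. The constant $M$ can be obtained from approximation algorithms for the spectral norm [5], or from sum-of-squares certificates for random tensors [6, 7]. This gives the second row of the table. Under ETH, no polynomial-time regularization rule has constant loss even at $d=3$. Indeed, the cubic form in Eq. (4) has spectral norm $2\sigma(A)/(3\sqrt3)$, so $M$ would approximate $\sigma(A)$.

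A third approach writes the function as a difference of convex (d.c.) polynomials. Ahmadi and Hall [12] compute such decompositions by conic programming. They also prove that, at degree four, it is NP-hard to find one of exactly minimal average curvature. This is the closest earlier lower bound known to us. It does not address approximation factors or non-polynomial overestimators. A related divide between degrees three and four occurs in the search for local minima [13].

## 4. Overestimators that do not require the spectral norm

**Theorem 1.** *For every $d\ge3$ and rational $\epsilon\in(0,1]$ there is a homogeneous polynomial-time rule with $m_T\ge|p_T|$ such that:*

1. *$\kappa(T)\le(1+\epsilon)n^{(d-3)/2}$ for every $T\ne0$;*
2. *$\kappa(T)\le n^{(d-3)/4}\log n$ with high probability for a Gaussian term.*

*For $T\neq0$, the function $m_T$ is the $d$-th power of a norm with a semidefinite representation of size polynomial in $n$ and $1/\epsilon$. For $d=3$ the representation uses $O(\epsilon^{-1}\log n)$ matrix inequalities of size at most $n+1$.*

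For a cubic term, $x\mapsto\|T[x]\|$ is an easily computed seminorm whose maximum on $\mathbb B$ is $\|T\|$. This observation underlies known approximation algorithms [5, 14]. Here it is used to build, for each guess of $\|T\|$, an overestimator that remains valid when the guess is wrong. The main step is to merge all the guesses into one convex function.

Two propositions are needed. The first performs the merging, by an elementary form of multilinear interpolation in the spirit of Lions and Peetre [15].

**Proposition 2.** *Let $N$ be a seminorm with $\|T[x]\|\le N(x)$ for all $x$. For positive numbers $t_0,\dots,t_J$, set*

$$
\varphi_j(z)=\max\{t_j\|z\|,\ t_j^{1-d}N(z)\},\qquad
\psi(x)=\min_{z_0+\dots+z_J=x}\ \sum_{j=0}^J\varphi_j(z_j). \tag{6}
$$

*Then $\psi$ is a norm and $|p_T(x)|\le\psi(x)^d\le\min_j\varphi_j(x)^d$.*

**Proof.** The infimal convolution of finitely many norms on $\mathbb R^n$ is a norm bounded by each of them. Only the first inequality needs proof.

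Since $T$ is symmetric, any vectors $y_1,\dots,y_d$ satisfy the $d$ inequalities

$$
|T[y_1,\dots,y_d]|\le N(y_i)\prod_{l\ne i}\|y_l\|,\qquad i=1,\dots,d.
$$

Their geometric mean is

$$
|T[y_1,\dots,y_d]|\le\prod_{i=1}^d\big(N(y_i)\|y_i\|^{d-1}\big)^{1/d}.
$$

Moreover, for every $j$,

$$
N(z)\|z\|^{d-1}=\big(t_j^{1-d}N(z)\big)\big(t_j\|z\|\big)^{d-1}\le\varphi_j(z)^d.
$$

For any decomposition $x=\sum_jz_j$, multilinearity now gives

$$
|p_T(x)|\le\sum_{j_1,\dots,j_d}\ \prod_{i=1}^d\varphi_{j_i}(z_{j_i})=\Big(\sum_j\varphi_j(z_j)\Big)^d.
$$

Minimizing over decompositions proves the claim. ∎

The second proposition supplies the seminorm. It uses matrix unfolding [9] and the partial-transpose certificate for random tensors [6], written so as to be convex in the tensor.

**Proposition 3.** *There is a norm $\nu$ on tensors of order $d-1$, with a polynomial-size semidefinite representation, such that*

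$$
\|S\|\le\nu(S)\le\min\{\|S\|_F,\ n^{(d-3)/2}\|S\|\}. \tag{7}
$$

*If $S$ has independent $\mathcal N(0,1)$ entries, then $\mathbb E\,\nu(S)=O(n^{(d-1)/4}\log^{1/4}n)$.*

**Proof.** *Case $d-1=2k$.* Let $\nu(S)$ be the spectral norm of the $n^k\times n^k$ unfolding of $S$. Clearly $\|S\|\le\nu(S)\le\|S\|_F$.

Splitting into fibers writes any unit vector of $(\mathbb R^n)^{\otimes k}$ as a sum of rank-one tensors whose norms total at most $n^{(k-1)/2}$. Applying this to both singular vectors gives $\nu(S)\le n^{k-1}\|S\|$, and $k-1=(d-3)/2$. In the Gaussian case, the standard matrix bound gives $\mathbb E\,\nu(S)\le2n^{k/2}$.

*Case $d-1=2k+1$.* Put $D=n^k$ and unfold $S[e_i]$ into a $D\times D$ matrix $S_i$. Let $U$ be the $D^2\times n$ matrix whose columns are the vectorized $S_i$. For a symmetric $D^2\times D^2$ matrix $Z$, define the symmetric matrix $Z^\Gamma$ by

$$
Z^\Gamma_{(a,b),(a',b')}=Z_{(a,b'),(a',b)}.
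$$

Let $\nu(S)$ be the least $t$ for which some symmetric $Z$ satisfies

$$
Z^\Gamma=-Z,\qquad
\begin{pmatrix}tI+Z&U\\U^T&tI\end{pmatrix}\succeq0. \tag{8}
$$

Such a $Z$ has zero diagonal, so its entries are bounded by $t$ in absolute value and the minimum is attained. The feasible triples $(S,t,Z)$ form a convex cone invariant under $S\mapsto-S$. Hence $\nu$ is a seminorm.

The condition $Z^\Gamma=-Z$ implies $(y\otimes z)^TZ(y\otimes z)=0$. Testing Eq. (8) on $(y\otimes z,-w)$, with $y,z,w$ unit vectors, gives $\sum_iw_i\,y^TS_iz\le t$. Thus $\|S\|\le\nu(S)$. Taking $Z=0$ gives

$$
\nu(S)\le\|U\|=\max_{\|w\|=1}\|S[w]\|_F.
$$

This is at most $\|S\|_F$, and by Eq. (2) it is at most $n^{(d-3)/2}\|S\|$.

For the Gaussian bound, put $M=UU^T$, $t=\|M^\Gamma\|^{1/2}$ and $Z=(M-M^\Gamma)/t$. The Schur complement in Eq. (8) is $tI-M^\Gamma/t\succeq0$, so $\nu(S)^2\le\|M^\Gamma\|$.

Now $M^\Gamma=\sum_{i=1}^nX_i$, where $X_i$ acts on $D\times D$ matrices by $Y\mapsto S_iY^TS_i$. The $X_i$ are independent and symmetric, with $\mathbb EX_i=I$ and $\|X_i\|\le\|S_i\|^2$. Symmetrization and the matrix Khintchine inequality [16, Chapter 4] give

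$$
\mathbb E\|M^\Gamma-nI\|\le2\Big(2\log(2D^2)\sum_i\mathbb E\|X_i\|^2\Big)^{1/2}=O\big(D\sqrt{n\log n}\big),
$$

because $\mathbb E\|S_i\|^4=O(D^2)$. Since $n\le D$ and $D\sqrt n=n^{(d-1)/2}$, Jensen's inequality completes the proof. ∎

**Proof of Theorem 1.** Set $m_0=0$, and let $T\neq0$. Take $N(x)=\nu(T[x])$ and $L=\max_{\mathbb B}N$. The number $L$ appears only in the analysis. By Eq. (7),

$$
\|T\|\le L\le\min\{\|T\|_F,\ n^{(d-3)/2}\|T\|\}. \tag{9}
$$

Choose a rational $t_0>0$ with $\|T\|_F\le t_0^d\le2\|T\|_F$. Put $\theta=1+\epsilon/(2d)$, so that $\theta^d\le1+\epsilon$, and let $t_j=t_0\theta^{-j}$. Let $J$ be the least integer with $\theta^{dJ}\ge2n^{(d-1)/2}$. Then $J=O(\epsilon^{-1}\log n)$, and Eqs. (2) and (9) give $t_J^d\le L\le t_0^d$.

Define $m_T=\psi^d$ by Eq. (6). Some $j$ has $L\le t_j^d\le(1+\epsilon)L$, and for this index $\varphi_j(x)=t_j\|x\|$. Proposition 2 yields

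$$
|p_T(x)|\le m_T(x)\le(1+\epsilon)L\|x\|^d. \tag{10}
$$

Together with Eq. (9), this proves the first claim.

For the second claim, $T$ is an average of tensors distributed as $G$, so $\mathbb EL\le\mathbb E\max_{x\in\mathbb B}\nu(G[x])$. Since $\nu\le\|\cdot\|_F$, Chevet's inequality [17, Section 8.7] gives

$$
\mathbb E\max_{x\in\mathbb B}\nu(G[x])\le C\big(\mathbb E\,\nu(G[e_1])+\sqrt n\big)=O\big(n^{(d-1)/4}\log^{1/4}n\big).
$$

By Markov's inequality, $L\le n^{(d-1)/4}\sqrt{\log n}$ with high probability. Eqs. (3) and (10) then give the claim.

Finally, $\psi(x)$ is the value of the semidefinite program

$$
\begin{aligned}
\text{minimize: }&\ \textstyle\sum_ja_j\\
\text{subject to: }&\ \textstyle\sum_jz_j=x,\\
&\ t_j\|z_j\|\le a_j,\quad \nu(T[z_j])\le t_j^{d-1}a_j,\qquad j=0,\dots,J.
\end{aligned}
$$

For $d=3$ the last constraint reads $-t_j^2a_jI\preceq T[z_j]\preceq t_j^2a_jI$. A strictly feasible point has $z_0=x$, all other $z_j$ and all auxiliary matrices zero, and large $a_j$. An upper bound on the cost bounds every variable explicitly. The ellipsoid method [18] therefore evaluates $\psi$, and hence $m_T$, in polynomial time. ∎

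For a cubic polynomial $f$, the Hessian has Lipschitz constant $L_H=6\|T_3\|$. The new cubic term in Eq. (1) is thus everywhere at most $(1+\epsilon)\frac{L_H}{6}\|\delta x\|^3$, although $L_H$ is never computed.

## 5. A worst-case lower bound from fourth order on

**Theorem 2.** *Let $d\ge4$ and $0<\gamma<1/2$. Under nonuniform ETH, no polynomial-time rule of order $d$ has $K(n)=O(\exp(\log^\gamma n))$. For homogeneous rules, ETH suffices.*

Theorem 1 shows that hardness of the spectral norm cannot prove this by itself. Convexity supplies the missing ingredient. If a form is large at the average of $d$ points, its overestimator is large at one of them. We combine $d$ hard instances so that the $i$-th point does not depend on the $i$-th instance.

Let $\mathcal A$ be the set of nonzero $r\times r$ integer matrices with $b$-bit entries. Each $A\in\mathcal A$ has $\sigma(A)\ge1$. For each $A$, fix rational vectors $u(A),w(A)$ of length at most one with

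$$
s(A):=\sum_l w(A)_l\,\big(Au(A)\big)_l^2\ \ge\ \sigma(A)/2.
$$

Truncating a maximizer of Eq. (4) to $O(\log r)$ bits per coordinate suffices. These vectors need not be efficiently computable.

Given $A_1,\dots,A_d\in\mathcal A$, define matrices $B_{ij}$, exponents $q_{ij}$ and vectors $v_{ij}$ for $1\le i,j\le d$ as follows, with congruences taken modulo $d$.

| Case | $B_{ij}$ | $q_{ij}$ | $v_{ij}$ |
|---|---|---|---|
| $i\equiv j+1$ | $I_r$ | $2$ | $w(A_j)$ |
| $i\equiv j+2$ or $i\equiv j+3$ | $A_j$ | $4$ | $u(A_j)$ |
| otherwise | the $r\times1$ matrix of ones | $\infty$ | the scalar $1$ |

Put $B_i=B_{i1}\otimes\dots\otimes B_{id}$, which has $r^d$ rows and $r^3$ columns. For $x=(x_1,\dots,x_d)\in\mathbb R^{dr^3}$, let $T$ be the symmetric tensor of the form

$$
p_T(x)=\sum_{\omega\in\{1,\dots,r\}^d}\ \prod_{i=1}^d(B_ix_i)_\omega. \tag{11}
$$

It is computable in polynomial time from $A_1,\dots,A_d$. Let $\xi_i\in\mathbb B$ have $v_{i1}\otimes\dots\otimes v_{id}$ in block $i$ and zeros elsewhere. Because $d\ge4$, we have $v_{ii}=1$, so **$\xi_i$ does not depend on $A_i$**. This is the step that fails at $d=3$.

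The proof of Theorem 2 rests on the next two propositions.

**Proposition 4.** *The form in Eq. (11) satisfies $\|T\|\le\prod_j\sigma(A_j)$ and $p_T(\xi_1+\dots+\xi_d)=\prod_js(A_j)$.*

**Proof.** At $\xi_1+\dots+\xi_d$, the sum in Eq. (11) factors as

$$
\prod_j\sum_l\prod_i(B_{ij}v_{ij})_l=\prod_js(A_j).
$$

For the bound, let $\|\cdot\|_{(q_1,\dots,q_k)}$ be the mixed norm that applies $\ell_{q_k}$ to the last index, then $\ell_{q_{k-1}}$ to the preceding one, and so on. For matrices $C_j$ and exponents $q_j\in[2,\infty]$, the standard tensorization inequality is

$$
\|(C_1\otimes\dots\otimes C_k)x\|_{(q_1,\dots,q_k)}\le\|x\|\prod_j\|C_j\|_{2\to q_j}. \tag{12}
$$

To verify it, arrange $x$ as a matrix $X$ whose rows correspond to the first index. Let $\rho_l$ be the Euclidean length of row $l$ of $C_1X$. By induction, the left side is at most $\|\rho\|_{q_1}\prod_{j\ge2}\|C_j\|_{2\to q_j}$. Writing $X_c$ for the columns of $X$, the triangle inequality in $\ell_{q_1/2}$ gives

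$$
\|\rho\|_{q_1}^2\le\sum_c\|C_1X_c\|_{q_1}^2\le\|C_1\|_{2\to q_1}^2\|x\|^2,
$$

which proves Eq. (12).

For each $j$ we have $\sum_i1/q_{ij}=1$ and $\prod_i\|B_{ij}\|_{2\to q_{ij}}=\sigma(A_j)$. Apply Hölder's inequality successively in $\omega_d,\dots,\omega_1$, and then Eq. (12), to obtain

$$
|p_T(x)|\le\prod_i\|B_ix_i\|_{(q_{i1},\dots,q_{id})}\le\prod_j\sigma(A_j)\prod_i\|x_i\|.
$$

Maximizing over $\mathbb B$ proves the bound. ∎

The next proof adapts Ko's tournament argument [19]. Fortnow and Santhanam [20] use a similar covering.

**Proposition 5.** *A polynomial-time rule of order $d\ge4$ yields circuits of size polynomial in $r$ and $b$ that approximate $\sigma$ on $\mathcal A$ within a factor $O(K(dr^3))$.*

**Proof.** Write $K=K(dr^3)$. A *context* $\chi$ consists of a position $i$ and matrices $(A_j)_{j\ne i}$. It determines $\xi_i$. For $A\in\mathcal A$, form $T$ with $A_i=A$ and define

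$$
R_\chi(A)=\frac{m_T(\xi_i)}{\prod_{j\ne i}s(A_j)}.
$$

By Proposition 4, every context and every $A$ satisfy

$$
R_\chi(A)\le2^{d-1}K\sigma(A). \tag{13}
$$

Say that $\chi$ *covers* $A$ if $R_\chi(A)\ge\sigma(A)/(2d^d)$. For any tuple $(A_1,\dots,A_d)$, convexity and overestimation give

$$
\max_im_T(\xi_i)\ge m_T\Big(\frac1d\sum_i\xi_i\Big)\ge d^{-d}\prod_js(A_j).
$$

Hence, in every tuple, some $A_i$ is covered by the context formed from the other entries.

Let $\mathcal U\subseteq\mathcal A$ be nonempty, and draw $A_1,\dots,A_d$ independently and uniformly from $\mathcal U$. For some position $i$, the matrix $A_i$ is covered with probability at least $1/d$. Averaging over the other entries shows that one fixed context covers at least a fraction $1/d$ of $\mathcal U$. Starting from $\mathcal U=\mathcal A$, remove the covered matrices and repeat. After at most $1+d\ln|\mathcal A|=O(r^2b)$ rounds, all of $\mathcal A$ is covered.

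Store these contexts in the circuit, together with their points $\xi_i$ and denominators. On input $A$, compute each $R_\chi(A)$ within $1/(4d^d)$, and output $4d^d$ times the largest result. Since $\sigma(A)\ge1$, the covering property and Eq. (13) place the output between $\sigma(A)$ and $(2^{d+1}d^dK+1)\sigma(A)$. ∎

**Proof of Theorem 2.** The first statement follows from Proposition 5 and Fact 1.

For a homogeneous rule, no stored contexts are needed. Put $z=(u,w)\in\mathbb R^{2r}$, add a scalar variable $y$, and take

$$
p_T(z,y)=y^{d-3}\sum_lw_l(Au)_l^2.
$$

Write $\sigma=\sigma(A)$ and $K=K(2r+1)$. Then $\|T\|\le\sigma$, so $m_T(0,1)\le K\sigma$. Let $z^\star$ maximize Eq. (4), so that $\|z^\star\|^2\le2$. For $0<t\le1$, overestimation, convexity and $d\ge4$ give

$$
2^{1-d}t^3\sigma=2p_T\big(\tfrac t2z^\star,\tfrac12\big)\le m_T(tz^\star,0)+m_T(0,1)\le2^{d/2}K\sigma t^4+m_T(0,1).
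$$

The choice $t=2^{-3d/2}/K$ yields $m_T(0,1)\ge2^{-d}t^3\sigma=\Omega(\sigma/K^3)$. If $K=O(\exp(\log^\gamma(2r+1)))$, evaluating $m_T(0,1)$ within $1/r$ approximates $\sigma$ within a factor $O(K^4)$ for large $r$. By Fact 1, this contradicts ETH. ∎

Two remarks clarify the scope.

1. The hard functions consist of a single Taylor term at the origin. The bound therefore also covers methods that do not work term by term, including polynomial-time d.c. decompositions.
2. The truncation safeguard in [2] checks overestimation only at the computed iterate, and solves the subproblem again if the check fails. It does not produce a rule in the present sense and is not subject to the bound.

## 6. The optimal exponent for Gaussian terms

**Theorem 3.** *Let $d\ge4$ and $\delta>0$. Under the tensor PCA conjecture at order $d-1$, no polynomial-time rule of order $d$ has $\kappa(T)\le n^{(d-3)/4-\delta}$ with high probability on Gaussian terms.*

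A rule must overestimate every form, although tightness is required here only on typical ones.

**Proof.** Suppose that such a rule exists. We may assume $\delta<(d-3)/4$. Let $Y$ be a tensor PCA instance of order $k=d-1$ and dimension $r$, with $\tau=r^{k/4-\delta/2}$.

*Independent copies.* We first use Gaussian cloning [21]. Let $h=\lceil\log r\rceil$, draw independent standard Gaussian tensors $Z_1,\dots,Z_h$ with average $\bar Z$, and put

$$
Y_a=Y/\sqrt h+Z_a-\bar Z.
$$

Corresponding noise entries of $Y_a$ and $Y_b$ have covariance $1$ if $a=b$ and $0$ otherwise. Apply an independent uniformly random orthogonal map to every mode of every copy. This gives $h$ independent, identically distributed tensors. They are standard Gaussian in the null case. In the spiked case each has an added signal $\tau'v_1\otimes\dots\otimes v_k$, with independent uniform unit vectors and $\tau'=\tau/\sqrt h$.

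*A test on one copy $Y'$.* Draw a uniform position $i\in\{1,\dots,d\}$ and a uniform unit vector $u\in\mathbb R^r$. Build $X\in(\mathbb R^r)^{\otimes d}$ whose contraction with $u$ in mode $i$ is $Y'$. Its contractions in that mode with an orthonormal basis of $u^\perp$ are fresh standard Gaussian tensors.

Split $n=dr$ coordinates into $d$ blocks. Let $G\in(\mathbb R^n)^{\otimes d}$ equal $X$ on block $(1,2,\dots,d)$, with fresh standard Gaussian entries elsewhere. Put $T=\operatorname{Sym}G$, and let $\xi$ have $u$ in block $i$ and zeros elsewhere. Evaluate $m_T(\xi)$ within $1$, and accept if the result exceeds $\tau'/(4d^d)$.

*Null case.* Here $T$ is a Gaussian term. By the assumed loss and Eq. (3), with high probability

$$
m_T(\xi)\le Cn^{(d-1)/4-\delta}=o(\tau').
$$

The test accepts with probability $o(1)$.

*Spiked case.* Here

$$
G=\tau'\,\xi_1\otimes\dots\otimes\xi_d+G_0,
$$

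where $\xi_j$ is a uniform unit vector in block $j$, the tensor $G_0$ is standard Gaussian, and all of these are independent. Their joint law is the same for every value of $i$. Thus $i$ is independent of them, and $\xi=\xi_i$.

At $\bar\xi=\frac1d\sum_j\xi_j$, the value $p_T(\bar\xi)$ equals $\tau'd^{-d}$ plus a centered Gaussian variable of variance at most one. Hence, with high probability,

$$
\max_jm_T(\xi_j)\ge m_T(\bar\xi)\ge p_T(\bar\xi)\ge\tau'/(2d^d).
$$

Since $i$ is uniform and independent, the test accepts with probability at least $1/d-o(1)$.

*Conclusion.* Run the test independently on all $h$ copies, and declare a spike if at least $h/(2d)$ runs accept. By Chebyshev's inequality, both error probabilities tend to zero. This contradicts the conjecture. ∎

## 7. Application to keep-out zone constraints

Consider an iterate at the origin and a nonempty keep-out zone $\mathcal Z_T=\{x:p_T(x)>1\}$. Let $R$ be the distance from the origin to $\mathcal Z_T$. The ball $R\,\mathbb B$ is convex and admissible, so it is a natural benchmark for a convexified constraint.

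**Corollary 1.**

1. *For $d=3$, the set $\{m_T\le1\}$ of Theorem 1 avoids $\mathcal Z_T$ and contains $(1+\epsilon)^{-1/3}R\,\mathbb B$. On a Gaussian cubic term, the largest ball about the origin retained by Eq. (5) has radius $O(R/\sqrt n)$ with high probability.*
2. *Let $d\ge4$ and fix $\rho>0$. Under ETH, one cannot assign to every such $T$ a convex set that avoids $\mathcal Z_T$, contains $\rho R\,\mathbb B$, and has a gauge function computable in polynomial time from $T$.*

**Proof.** For $d=3$ we have $R=\|T\|^{-1/3}$. For a homogeneous rule, the largest ball about the origin in $\{m_T\le1\}$ has radius $(\kappa(T)\|T\|)^{-1/3}$. The first claim follows from Theorem 1 and Proposition 1.

For the second claim, let $g$ be the gauge of the assigned set. Whenever $t>g(x)$, the point $x/t$ avoids $\mathcal Z_T$, so $p_T(x)\le t^d$. Since $R\ge\|T\|^{-1/d}$, it follows that

$$
p_T(x)\le g(x)^d\le\rho^{-d}\|T\|\|x\|^d.
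$$

Thus $g^d$ is a homogeneous convex overestimator with constant loss. The forms used in the homogeneous case of Theorem 2 all have nonempty keep-out zones, so that proof applies. ∎

## 8. Concluding remarks

Cubic Taylor terms admit polynomial-time convex overestimators with loss arbitrarily close to one. Under nonuniform ETH, three is the last order at which any constant loss is possible. For Gaussian terms of order $d\ge4$, the best exponent of $n$ is $(d-3)/4$, assuming the tensor PCA conjecture.

The improvement has a cost. The new overestimator adds semidefinite constraints to each subproblem. Its guarantee concerns the maximum over a ball, and it need not lie below Eq. (5) at every point.

For $d\ge4$ the worst-case exponent remains open. It is at most $(d-3)/2$ and, under the tensor PCA conjecture, at least $(d-3)/4$. Proposition 2 turns any tighter semidefinite-representable norm on tensors of order $d-1$ into a correspondingly tighter overestimator of order $d$.
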